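\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}

\title{On the Distribution of the Limit of a Stochastic Differential Equation with Correction Term Governed by a Monotone Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under square-integrable noise, the trajectory of the stochastic differential equation with correction term attached to a monotone and Lipschitz continuous operator $M$ converges almost surely to a random zero of $M$. We ask how this zero is distributed when the noise is nondegenerate. Its law always charges every subset of the solution set of positive volume. For operators with H\"olderian growth of a given order, we find two integral tests on the decay of the noise, each necessary and sufficient over the class. The first decides whether the law is equivalent to the volume on the solution set, and the second whether it is absolutely continuous on every face. As a consequence, slowly decaying noise leads almost surely to a strictly complementary solution of a linear program and to a solution of maximal rank of a semidefinite program. We prove the same two conclusions for the stochastic Extragradient method.
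\end{abstract}

\section{Introduction}

Let $M:\R^n\to\R^n$ be monotone and $L$-Lipschitz continuous, and suppose that the equation
\begin{align}\label{eq:zero}
M(x)=0
\end{align}
has a nonempty solution set $S:=\zer M$. This set is closed and convex, and its points need not be equally useful. When \eqref{eq:zero} encodes a linear program, the relative interior $\ri S$ consists of the strictly complementary solutions, which reveal the constraints that are active on the whole optimal set.

Building on the dynamics of Attouch and Svaiter \cite{AS}, Bo\c{t} and Schindler \cite{BS} attached to \eqref{eq:zero} the system
\begin{align}\tag{SDE-M}\label{SDE}
\begin{cases}
d\big(X(t)+\mu(t)M(X(t))\big)=-(\gamma(t)-\dot\mu(t))M(X(t))\,dt+\sigma(t,X(t))\,dW(t)\quad\forall t>0,\\
X(0)=X_0\in\R^n.
\end{cases}
\end{align}
Here $W$ is an $m$-dimensional Brownian motion on $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\ge0},\Prob)$, the function $\mu$ is continuously differentiable and nonincreasing, $\gamma$ is measurable, and
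\begin{align}\label{eq:par}
0<\mu_{\rm low}\le\mu(t)\le\mu_{\rm up},\qquad 0<\gamma_{\rm low}\le\gamma(t)\le\gamma_{\rm up}\qquad\forall t\ge0.
\end{align}
For square-integrable noise, bounded $\dot\mu$ and $L\mu_{\rm up}<1$, they proved that $X(t)$ converges almost surely to an $S$-valued random variable $x^*$. It is the correction term $\mu(t)M(X(t))$ that makes such a limit exist for a merely monotone operator. Our question is:
\begin{center}
\emph{What is the law of $x^*$, and when does $x^*$ avoid the relative boundary of $S$?}
\end{center}

Two effects compete. The drift tends to create singular mass: if $S$ has interior points, every noiseless trajectory starting outside $S$ ends on its boundary. The noise spreads the mass, but has only a finite total variance with which to do so.

Some nondegeneracy is needed for the question to be meaningful. Throughout, $\sigma:\R_+\times\R^n\to\R^{n\times m}$ is measurable, and there are a constant $\Lambda\ge1$ and a bounded measurable \emph{noise level} $s:\R_+\to\R_+$ such that, for all $t,x,x'$,
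\begin{align}\label{eq:noise}
\begin{split}
&\|\sigma(t,x)\|_F\le\Lambda s(t),\qquad \sigma(t,x)\sigma(t,x)^\top\succeq\Lambda^{-2}s(t)^2I,\\
&\|\sigma(t,x)-\sigma(t,x')\|_F\le\Lambda s(t)\|x-x'\|.
\end{split}
\end{align}
We also require of the \emph{remaining variance} that
\begin{align}\label{eq:v}
0<v(t):=\int_t^{+\infty}s(r)^2\,dr<+\infty\qquad\forall t\ge0.
\end{align}
The basic example is $\sigma(t,x)=s(t)I$. No monotonicity or continuity is imposed on $s$.

For a convex set $D$ of dimension $k$, we write $\vol_D$ for the $k$-dimensional Lebesgue measure on $D$, which is a Dirac mass if $k=0$. The distance to a set $N$ is denoted by $d_N$, and the projection onto $S$ by $P_S$.

\subsection{Related works}

Maulen-Soto, Fadili and Attouch \cite{MFA} proved almost sure convergence to a random solution for gradients of convex functions and for cocoercive operators, with no correction term. Garrido, P\'erez-Aros and Staudigl \cite{GPS} extended the convergence theory to general maximal monotone operators. These works and \cite{BS} establish that the limit exists. As far as we know, it has been identified only in the presence of a Tikhonov term, which forces it to be the solution of minimal norm \cite{MFAT}.

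Selection among solutions is better understood for noise of small constant intensity. The classical references are Hwang \cite{Hw} and Katzenberger \cite{Ka}; for recent work on analytic potentials and on metric projections, see \cite{La,Da}. In that regime the trajectory keeps moving along the solution set, and the object of study is a stationary law or a limiting diffusion.

The closest earlier results come from urn processes. Pemantle \cite{Pe1} showed that the limit of a time-dependent P\'olya urn has no atoms in the open unit interval. Whether a one-sided equilibrium of a scalar recursion can be a limit depends on a comparison between the drift and the remaining noise \cite{Pe3,LPT}. We borrow from \cite{Pe2} the strategy of excluding a limit through repeated chances of escape. Our integral tests are of the Kolmogorov--Petrovskii--Erd\H{o}s type \cite{Er}.

The use of the area formula to obtain densities of Wiener functionals is due to Bouleau and Hirsch \cite{BH}. Their criterion requires an almost surely invertible Malliavin matrix. Here the drift contracts over an infinite time interval, and Theorem \ref{thm:nec} shows that it can collapse an event of positive probability to a point. We obtain the required nondegeneracy from Brouwer's theorem.

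Finally, convergence to the relative interior of the optimal set is a well-known feature of interior-point methods and central paths \cite{GY,GS}. In our setting the noise produces it, without a barrier function.

\subsection{Our contributions}

In Section \ref{sec:gen} we impose no further condition on $M$. We show that $\vol_S$ is always absolutely continuous with respect to the law of $x^*$. Singular mass can come only from trajectories with $d_S(X(t))^2/v(t)\to+\infty$.

In Section \ref{sec:tests} we consider operators with growth of order $p$ and determine exactly the noise levels for which singular mass is excluded over this class. For $p>2$ and $s(t)=(1+t)^{-a}$ there are three regimes:
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l}
decay of the noise & law of $x^*$\\ \hline
$\frac12<a\le\frac12+\frac1{p-2}$ & equivalent to $\vol_S$\\
$\frac12+\frac1{p-2}<a\le\frac12+\frac2{p-2}$ & may charge the boundary; absolutely continuous on each open face\\
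$a>\frac12+\frac2{p-2}$ & may have an atom in $\ri S$, with $\dim S\ge1$
\end{tabular}
\end{center}
We deduce exact conditions for piecewise affine and for semialgebraic operators, and apply them to conic programs.

In Section \ref{sec:disc} we prove, for these last two classes, that the stochastic Extragradient method with Gaussian errors converges to a point of $\ri S$.

\section{Continuous time system: the law of the limit for a general operator}\label{sec:gen}

As in \cite{BS}, we pass to the variable $Z(t):=X(t)+\mu(t)M(X(t))$. Let $J_{\mu M}:=(\Id+\mu M)^{-1}$ be the resolvent and $M_\mu:=M\circ J_{\mu M}$ the Yosida approximation. Then $X(t)=J_{\mu(t)M}(Z(t))$, and \eqref{SDE} becomes
\begin{align}\label{eq:Z}
dZ(t)=-B(t,Z(t))\,dt+G(t,Z(t))\,dW(t),
\end{align}
where $B(t,z):=(\gamma(t)-\dot\mu(t))M_{\mu(t)}(z)$ and $G(t,z):=\sigma(t,J_{\mu(t)M}(z))$.

The resolvent is nonexpansive and fixes the points of $S$, while $M_\mu$ is $\mu$-cocoercive \cite[Chapter 23]{BC}. Hence $G$ satisfies \eqref{eq:noise}, the map $B(t,\cdot)$ is monotone, and
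\begin{align}
\langle B(t,z),z-\bar x\rangle&\ge\gamma_{\rm low}\mu_{\rm low}\|M_{\mu(t)}(z)\|^2\ge0\qquad\forall\bar x\in S,\label{eq:fejer}\\
d_S(X(t))&\le d_S(Z(t))\le(1+\mu_{\rm up}L)\,d_S(X(t)).\label{eq:dist}
\end{align}
The coefficients of \eqref{eq:Z} are Lipschitz continuous in $z$, locally uniformly in $t$. Its solutions are therefore unique, have finite moments and form a Markov process. We write $\Prob_{T,z}$ when the solution starts from $z$ at time $T$.

Our main tool is a perturbation of \eqref{eq:Z} which the noise can imitate. Given $0\le T<T'$ with $w:=v(T)-v(T')>0$, set
\[
\ell(t):=\frac1w\int_T^{\min\{t,T'\}}s(r)^2\,dr\qquad\forall t\ge T.
\]
This function increases from $0$ to $1$. For $z,u\in\R^n$, let $Z^u$ solve
\begin{align}\label{eq:Zu}
dZ^u(t)=\big(-B(t,Z^u(t))+\dot\ell(t)u\big)\,dt+G(t,Z^u(t))\,dW(t),\qquad Z^u(T)=z.
\end{align}

\begin{lem}\label{lem:steer}
The solutions of \eqref{eq:Zu} have the following properties:
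\begin{enumerate}[(i)]
\item $Z^u(t)$ converges almost surely to an $S$-valued random variable $Z^u(\infty)$;
\item if $\bar x\in S$ and $\bar x+u\in S$, then $\E\|Z^u(\infty)-\bar x-u\|^2\le\|z-\bar x\|^2+\Lambda^2v(T)$;
\item for every $q\ge2$ there is $C_q$, depending only on $q$, $\Lambda$ and $v(0)$, such that
\[
\E\|Z^u(\infty)-Z^{u'}(\infty)\|^q\le C_q\|u-u'\|^q\qquad\forall u,u'\in\R^n;
\]
\item for every Borel set $\mathcal E$ of continuous paths,
\[
\Prob(Z^0\in\mathcal E)\ge\exp\big(-\Lambda^2\|u\|^2/w\big)\,\Prob(Z^u\in\mathcal E)^2.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) After time $T'$ the process solves \eqref{eq:Z}, so it suffices to treat a solution $Z$ of that equation. Apply It\^o's formula, \eqref{eq:fejer} and Theorem \ref{A:conv} to $\|Z(t)-\bar x\|^2$ for $\bar x$ in a countable dense subset of $S$. Almost surely, $\|Z(t)-\bar x\|$ converges for all these $\bar x$, hence for all $\bar x\in S$, and $\|M(X(\cdot))\|^2$ is integrable.

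Along some sequence of times tending to infinity, $M(X(t))\to0$ and $Z(t)$ converges. The limit is also a cluster point of $X$, so it lies in $S$. Taking it as $\bar x$ proves the claim.

(ii) By convexity, $\bar x+\ell(t)u\in S$ for all $t\ge T$. The process $Z^u-\bar x-\ell u$ has drift $-B(t,Z^u)$. By \eqref{eq:fejer}, the drift of its squared norm is at most $\Lambda^2s(t)^2$. We conclude by Fatou's lemma.

(iii) Let $\Delta:=Z^u-Z^{u'}$. By monotonicity, \eqref{eq:noise} and Young's inequality, the drift of $\|\Delta\|^q$ is at most
\[
q\dot\ell\,\|\Delta\|^{q-1}\|u-u'\|+q^2\Lambda^2s^2\|\Delta\|^q\le\big(q\dot\ell+q^2\Lambda^2s^2\big)\|\Delta\|^q+\dot\ell\,\|u-u'\|^q.
\]
The lemmas of Gronwall and Fatou give the claim with $C_q=\exp(q+q^2\Lambda^2v(0))$.

(iv) Put $\vartheta(t):=\dot\ell(t)G^\top(GG^\top)^{-1}u$, with $G$ evaluated at $(t,Z^0(t))$, and $\vartheta(t):=0$ if $s(t)=0$. Then $G\vartheta=\dot\ell u$ and $\int_T^{T'}\|\vartheta\|^2dt\le\Lambda^2\|u\|^2/w$. Consequently,
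\[
\Gamma:=\exp\Big(\int_T^{T'}\langle\vartheta,dW\rangle-\frac12\int_T^{T'}\|\vartheta\|^2dt\Big)
\]
satisfies $\E\Gamma=1$ and $\E\Gamma^2\le\exp(\Lambda^2\|u\|^2/w)$. By Girsanov's theorem and uniqueness in law, $\Prob(Z^u\in\mathcal E)=\E(\Gamma\one_{\{Z^0\in\mathcal E\}})$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

In particular, $x^*=\lim_{t\to+\infty}X(t)=\lim_{t\to+\infty}Z(t)$ exists under our standing assumptions.

By (ii) and (iii), the limit follows the perturbation along $S$ up to a small error, and depends regularly on it. The next lemma shows that such a random map cannot send almost everything into a null set.

\begin{lem}\label{lem:field}
For every integer $k\ge1$ and every $C_0\ge1$ there are $\delta,c_0\in(0,\frac12)$ with the following property. Let $\B$ be a closed ball of radius $\varrho$ in a $k$-dimensional Euclidean affine space, and $\B'$ the concentric open ball of radius $\varrho/2$. Let $F(\xi)$, $\xi\in\B$, be random points of this space such that, for all $\xi,\xi'\in\B$,
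\[
\E\|F(\xi)-F(\xi')\|^{2k}\le C_0\|\xi-\xi'\|^{2k},\qquad\Prob\big(\|F(\xi)-\xi\|>\varrho/4\big)\le\delta.
\]
Then for every Borel set $E\subseteq\B'$ there is $\xi\in\B$ with $\Prob(F(\xi)\in E)\ge c_0(|E|/|\B'|)^2$, where $|\cdot|$ is Lebesgue measure.
\end{lem}

\begin{proof}
By scaling, let $\B$ be the unit ball of $\R^k$. By Theorem \ref{A:kol}, we may take $F$ continuous, and with probability at least $3/4$ the $\frac14$-H\"older constant of $F-\Id$ is at most some $H=H(k,C_0)$. Fix a finite $(4H)^{-4}$-net of $\B$, and let $1/\delta$ be four times its cardinality. Then
\[
\Prob\Big(\sup_{\xi\in\B}\|F(\xi)-\xi\|\le\tfrac12\Big)\ge\tfrac12.
\]
On this event, for each $y\in\B'$ the map $\xi\mapsto y+\xi-F(\xi)$ sends $\B$ into its interior. By Brouwer's theorem, the image under $F$ of the interior of $\B$ contains $\B'$.

Next, apply Fatou's lemma to the integrals of the $2k$-th powers of the difference quotients of $F$ in a coordinate direction. Almost surely, a subsequence of these quotients is bounded in $L^{2k}$. Thus $F\in W^{1,2k}$ almost surely, and $\E\int_\B\|\partial_iF\|^{2k}\le C_0|\B|$ for each $i$. Hadamard's inequality and the inequality between the geometric and arithmetic means give $\E\int_\B(\det DF)^2\le C_0|\B|$.

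By Theorem \ref{A:area} and the Cauchy--Schwarz inequality,
\[
\frac{|E|}2\le\E\int_\B\one_E(F(\xi))\,|\det DF(\xi)|\,d\xi\le\Big(C_0|\B|\int_\B\Prob(F(\xi)\in E)\,d\xi\Big)^{1/2}.
\]
The claim follows with $c_0=4^{-k-1}/C_0$.
\end{proof}

\begin{defi}
Let $N\subseteq S$ be nonempty and compact.
\begin{enumerate}[(i)]
\item $N$ is \emph{negligible of order $1$} if $\vol_S(N)=0$.
\item $N$ is \emph{negligible of order $2$} if $N\subseteq\ri D$ and $\vol_D(N)=0$ for some convex set $D\subseteq S$.
\end{enumerate}
\end{defi}

For such a set we define $h(t,z):=\Prob_{t,z}(Z(\infty)\notin N)$. By the Markov property, $h(t,Z(t))=\Prob(x^*\notin N\,|\,\mathcal F_t)$. Theorem \ref{A:levy} then gives
\begin{align}\label{eq:levy}
h(t,Z(t))\to\one_{\{x^*\notin N\}}\quad\text{a.s. as }t\to+\infty\text{ through the rationals.}
\end{align}
The following estimate bounds from below the chance of escaping from $N$ during a given time interval.

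\begin{prop}\label{prop:key}
Let $N$ be negligible of order $j\in\{1,2\}$. There are $c,C,r_0>0$ such that
\[
\Prob_{T,z}\big(h(T',Z(T'))\ge c\big)\ge c^2\exp\Big(-\frac{Cr^2}{v(T)-v(T')}\Big)
\]
whenever $v(T)>v(T')$ and $d_S(z)^j+\sqrt{v(T)}\le r\le r_0$.
\end{prop}

\begin{proof}
Let $k\ge1$ be the dimension of $S$ if $j=1$, and of $D$ if $j=2$. Take $\delta,c_0$ from Lemma \ref{lem:field} with $C_0=C_{2k}$. All constants below are independent of $T,T',z,r$. We claim that, if $r_0\le1$ is small enough, there is $u\in\R^n$ with
\begin{align}\label{eq:claim}
\|u\|\le C'r\quad\text{and}\quad\Prob(Z^u(\infty)\notin N)\ge c_0.
\end{align}
This suffices. Indeed, \eqref{eq:claim} says that $\E\,h(T',Z^u(T'))\ge c_0$. With $c:=c_0/2$ it follows that $\Prob(h(T',Z^u(T'))\ge c)\ge c$, and Lemma \ref{lem:steer}(iv) applies.

Put $\bar x:=P_S(z)$ and $r_*^2:=d_S(z)^2+\Lambda^2v(T)$, so that $r_*^j\le\Lambda^2r$. If $d_N(z)>3r_*$, then $d_N(\bar x)>2r_*$. Lemma \ref{lem:steer}(ii) gives $\Prob(Z^0(\infty)\in N)\le1/4$, and $u=0$ satisfies \eqref{eq:claim}. From now on let $d_N(z)\le3r_*$. In particular, $\bar x$ lies in a fixed bounded set.

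\emph{The case $j=1$.} Fix a closed ball $\B_0\subseteq S$ of the affine hull of $S$, of radius $\varrho_0>0$. Set
\[
\varrho:=4r_*/\sqrt\delta,\qquad\lambda:=\varrho/\varrho_0,\qquad\B:=(1-\lambda)\bar x+\lambda\B_0.
\]
For small $r_0$ we have $\lambda\le1$. Then $\B\subseteq S$ is a ball of radius $\varrho$, and all its points are within distance $C'r$ of $\bar x$.

By Lemma \ref{lem:steer}(ii), (iii) and Chebyshev's inequality, $F(\xi):=Z^{\xi-\bar x}(\infty)$ satisfies the hypotheses of Lemma \ref{lem:field}. Taking $E=\B'\setminus N$ proves \eqref{eq:claim}.

\emph{The case $j=2$.} After a translation, the affine hull of $D$ is a linear subspace $V$. Let $P$ be the orthogonal projection onto $V$ and $Q:=\Id-P$. Choose $\varrho_0>0$ such that every point of $V$ within distance $3\varrho_0$ of $N$ belongs to $D$. We have $\|Qz\|\le3r_*$ and, for small $r_0$, $d_N(Pz)\le\varrho_0$.

If $\|P(z'-z)\|\le\varrho_0$, then $Pz'+\varrho_0e\in S$ for every unit vector $e\in V$. Inserting these points into \eqref{eq:fejer} yields
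\begin{align}\label{eq:tang}
\varrho_0\|PB(t,z')\|\le\langle B(t,z'),Qz'\rangle.
\end{align}
For $u\in V$, let $\tau$ be the first time at which $\|P(Z^u(t)-z)\|=\varrho_0$. Since $Qu=0$, It\^o's formula for $\|QZ^u\|^2$ and \eqref{eq:tang} give
\[
2\varrho_0\,\E\int_T^\tau\|PB(t,Z^u(t))\|\,dt\le\|Qz\|^2+\Lambda^2v(T)\le10r_*^2.
\]
So the total drift along $D$ is of second order in $r_*$. By Doob's inequality, the random variable $\Theta:=\sup_{T\le t<\tau}\|P(Z^u(t)-z)-\ell(t)u\|$ satisfies
\[
\E\Theta\le5r_*^2/\varrho_0+2\Lambda\sqrt{v(T)}\le C''r.
\]
Set $\varrho:=4C''r/\delta$, which is at most $\varrho_0/2$ for small $r_0$, and let $\|u\|\le\varrho$. The event $\{\Theta\le\varrho/4\}$ has probability at least $1-\delta$. On it, $\|P(Z^u(t)-z)\|\le5\varrho/4<\varrho_0$ before $\tau$. Hence $\tau=+\infty$ and $\|PZ^u(\infty)-Pz-u\|\le\varrho/4$.

Lemma \ref{lem:field} thus applies to $F(\xi):=PZ^{\xi-Pz}(\infty)$ on the ball of $V$ with center $Pz$ and radius $\varrho$. Take $E=\B'\setminus N$. As $N\subseteq V$, the relation $PZ^u(\infty)\notin N$ implies $Z^u(\infty)\notin N$, and \eqref{eq:claim} follows.
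\end{proof}

\begin{thm}\label{thm:general}
Assume \eqref{eq:par}--\eqref{eq:v}, and let $x^*$ be the limit of the trajectory of \eqref{SDE}.
\begin{enumerate}[(i)]
\item For every Borel set $E\subseteq S$ with $\vol_S(E)>0$, we have $\Prob(x^*\in E)>0$.
\item If $N$ is negligible of order $j\in\{1,2\}$, then, almost surely on $\{x^*\in N\}$,
\[
\lim_{t\to+\infty}\frac{d_S(X(t))^{2j}}{v(t)}=+\infty.
\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) We may assume that $k:=\dim S\ge1$. Choose a $k$-dimensional ball $\B\subseteq S$, of radius $\varrho$, with $\vol_S(E\cap\B')>0$. Take $\delta$ from Lemma \ref{lem:field} with $C_0=C_{2k}$. For large $T$, the point $z=Z(T)$ satisfies
\[
d_S(z)^2+\Lambda^2v(T)\le\delta\varrho^2/16
\]
with positive probability. Fix $T'$ with $v(T')<v(T)$. For every such $z$, Lemma \ref{lem:field} applies to $F(\xi):=Z^{\xi-P_S(z)}(\infty)$ and provides $u$ with $\Prob(Z^u(\infty)\in E)>0$. By Lemma \ref{lem:steer}(iv), $\Prob_{T,z}(Z(\infty)\in E)>0$. The Markov property gives the claim.

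(ii) Apply Proposition \ref{prop:key} with $v(T')=v(T)/2$ and $r=d_S(z)^j+\sqrt{v(T)}$. Whenever $r\le r_0$, it yields
\[
h(T,z)\ge c^3\exp\Big(-4C\Big(1+\frac{d_S(z)^{2j}}{v(T)}\Big)\Big).
\]
For $z=Z(T)$, the condition $r\le r_0$ holds for all large $T$. On $\{x^*\in N\}$, \eqref{eq:levy} therefore forces $d_S(Z(T))^{2j}/v(T)\to+\infty$ through the rationals. We conclude by continuity and \eqref{eq:dist}.
\end{proof}

\section{Continuous time system: exact conditions on the decay of the noise}\label{sec:tests}

To turn Theorem \ref{thm:general} into a condition on the data, we need to know how fast the drift approaches $S$.

\begin{defi}
The operator $M$ has \emph{growth of order $p\ge2$} if for every $R>0$ there is $\eta>0$ such that
\begin{align}\label{eq:growth}
\langle M(x),x-P_S(x)\rangle+\|M(x)\|^2\ge\eta\,d_S(x)^p\qquad\text{whenever }\|x\|\le R.
\end{align}
\end{defi}

The first term covers gradients of convex functions with $f-\min f\ge\eta\,d_S^p$. We may include the second because of the correction term in \eqref{SDE}. It matters for minimax problems, where the first term can vanish identically.

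For $j\in\{1,2\}$, we say that the noise level \emph{passes the test} $(T_{p,j})$ if
\begin{align*}
&\int_1^{+\infty}\exp\Big(-\frac{K}{t^{2j/(p-2)}\,v(t)}\Big)\frac{dt}t=+\infty\quad\forall K>0,&&\text{when }p>2,\\
&\limsup_{t\to+\infty}\,\exp(\varepsilon t)\,v(t)=+\infty\quad\forall\varepsilon>0,&&\text{when }p=2.
\end{align*}
For $p>2$ we will use the notation
\[
\kappa:=\frac{2j}{p-2},\qquad t_i:=2^i,\qquad\alpha_i:=t_i^\kappa v(t_i).
\]
On $[t_i,t_{i+1}]$ we have $2^{-\kappa}\alpha_{i+1}\le t^\kappa v(t)\le2^\kappa\alpha_i$. Hence $(T_{p,j})$ is equivalent to
\begin{align}\label{eq:dyadic}
\sum_i\exp(-K/\alpha_i)=+\infty\qquad\forall K>0.
\end{align}

\begin{lem}\label{lem:rate}
Let $M$ have growth of order $p$, and let $R>0$. For the solution of \eqref{eq:Z} started from $(T,z)$, put
\[
\tau:=\inf\{t\ge T:\|Z(t)\|\ge R\},\qquad\psi(t):=\E\big(d_S(Z(t))^2\one_{\{t<\tau\}}\big).
\]
There are $C,\eta'>0$, independent of $(T,z)$, such that the following hold with $\rho(t):=Ct^{-2/(p-2)}$ if $p>2$, and $\rho(t):=C\exp(-\eta't)$ if $p=2$:
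\begin{enumerate}[(i)]
\item if $T\le T_1<t$ and $\psi\ge\Lambda^2v$ on $[T_1,t]$, then $\psi(t)\le\rho(t-T_1)$;
\item $\psi(t)\le\rho(t-T)+2\Lambda^2v(T)$ for all $t>T$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\|z'\|\le R$ and $x:=J_{\mu(t)M}(z')$, which lies in a fixed bounded set. Both summands in
\[
I:=\langle M_{\mu(t)}(z'),z'-P_S(z')\rangle=\langle M(x),x-P_S(z')\rangle+\mu(t)\|M(x)\|^2
\]
are nonnegative. Since $P_S$ is nonexpansive, $\langle M(x),x-P_S(x)\rangle\le I$. Thus the left-hand side of \eqref{eq:growth} is at most $(1+1/\mu_{\rm low})I$. Also $d_S(z')\le(1+\mu_{\rm up}L)d_S(x)$. For some $\eta_1>0$ we therefore have
\[
\langle B(t,z'),z'-P_S(z')\rangle\ge\eta_1d_S(z')^p.
\]

The gradient $2(\Id-P_S)$ of $d_S^2$ is $2$-Lipschitz continuous. Apply It\^o's formula to mollifications of $d_S^2$, stop at $\tau$ and pass to the limit. The paths already stopped contribute a nondecreasing amount to $\E\,d_S(Z(\min\{t,\tau\}))^2$, which we discard. By Jensen's inequality, $\Psi:=\psi+\Lambda^2v$ then satisfies
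\[
\Psi(t'')\le\Psi(t')-2\eta_1\int_{t'}^{t''}\psi(t)^{p/2}\,dt\qquad\forall\,T\le t'\le t''.
\]
So $\Psi$ is nonincreasing. It is also bounded independently of $(T,z)$.

In the situation of (i), $\psi\ge\Psi/2$ on $[T_1,t]$, whence $\dot\Psi\le-\eta'\Psi^{p/2}$ almost everywhere there. Integrating the derivative of the nondecreasing function $\Psi^{1-p/2}$, or $-\log\Psi$ if $p=2$, proves (i).

If (i) does not apply with $T_1=T$, then $\psi(t')<\Lambda^2v(t')$ for some $t'\in[T,t]$. In that case $\psi(t)\le\Psi(t')\le2\Lambda^2v(T)$, which proves (ii).
\end{proof}

\begin{thm}\label{thm:suff}
Assume \eqref{eq:par}--\eqref{eq:v}, and let $M$ have growth of order $p$.
\begin{enumerate}[(i)]
\item If $(T_{p,1})$ holds, then the law of $x^*$ and $\vol_S$ have the same null sets. In particular, $x^*\in\ri S$ almost surely.
\item If $(T_{p,2})$ holds, then for every convex $D\subseteq S$ the restriction to $\ri D$ of the law of $x^*$ is absolutely continuous with respect to $\vol_D$. In particular, every atom is an extreme point of $S$.
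\end{enumerate}
\end{thm}

\begin{proof}
Assume $(T_{p,j})$. By Theorem \ref{thm:general}(i) and inner regularity, it suffices to show that $\Prob(x^*\in N)=0$ for every $N$ that is negligible of order $j$. Since $Z$ is almost surely bounded, we fix $R$ and prove that $x^*\notin N$ almost surely on $\Omega_R:=\{\sup_t\|Z(t)\|<R\}$.

\emph{First case: $p=2$, or $p>2$ and $\limsup_{t\to+\infty}t^\kappa v(t)>0$.} Use Lemma \ref{lem:rate} with $T=0$, and suppose that $\psi^j/v\to+\infty$. As $\psi$ is bounded, $\psi\ge\Lambda^2v$ from some time $T_1$ on. Part (i) of the lemma gives $v(t)=o(\rho(t-T_1)^j)$. This contradicts $(T_{2,j})$ if $p=2$, and the assumption of this case if $p>2$.

Thus $\psi/v^{1/j}$ is bounded along a sequence tending to infinity. By Fatou's lemma, $\liminf_{t\to+\infty}d_S(Z(t))^{2j}/v(t)<+\infty$ almost surely on $\Omega_R$. Theorem \ref{thm:general}(ii) and \eqref{eq:dist} give the claim.

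\emph{Second case: $p>2$ and $t^\kappa v(t)\to0$.} Now the chances of escape may tend to zero, and we have to sum them. Put $\beta_i:=t_i^\kappa(v(t_i)-v(t_{i+1}))$, with the convention $\exp(-K/0)=0$. We first show that
\begin{align}\label{eq:beta}
\sum_i\exp(-K/\beta_i)=+\infty\qquad\forall K>0.
\end{align}
Let $\theta:=2^{\kappa/2}$ and $\Sigma:=\sum_{l\ge0}\theta^{-l}$. Since $\alpha_i=\sum_{l\ge0}\theta^{-2l}\beta_{i+l}$, for each $i$ there is $l\ge0$ with $\beta_{i+l}\ge\theta^l\alpha_i/\Sigma$. For large $i$ we also have $\beta_{i+l}\le1$, so that $\Sigma/\alpha_i\ge\theta^l-1+1/\beta_{i+l}$. Hence
\[
\exp(-K\Sigma/\alpha_i)\le\sum_{l\ge0}\exp\big(-K(\theta^l-1)\big)\exp(-K/\beta_{i+l}).
\]
Summing over $i$ and using \eqref{eq:dyadic} proves \eqref{eq:beta}.

Consider the events
\[
E_i:=\big\{h(t_{i+1},Z(t_{i+1}))\ge c\big\}\cup\Big\{\sup_{t_{i-1}\le t\le t_i}\|Z(t)\|\ge R\Big\}\in\mathcal F_{t_{i+1}},
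\]
with $c$ from Proposition \ref{prop:key}. Apply Lemma \ref{lem:rate}(ii) from time $t_{i-1}$, together with Markov's inequality and $v(t_{i-1})=O(t_i^{-\kappa})$. Conditionally on $\mathcal F_{t_{i-1}}$, with probability at least $1/2$, either $\|Z\|\ge R$ somewhere on $[t_{i-1},t_i]$, or
\[
d_S(Z(t_i))^j+\sqrt{v(t_i)}\le C't_i^{-\kappa/2},
\]
where $C'$ is a deterministic constant. In the latter situation we use Proposition \ref{prop:key} on $[t_i,t_{i+1}]$. This gives $K>0$ such that, for all large $i$,
\[
\Prob(E_i\,|\,\mathcal F_{t_{i-1}})\ge\frac{c^2}2\exp(-K/\beta_i).
\]
By \eqref{eq:beta}, these bounds have an infinite sum over the even or over the odd indices. By Theorem \ref{A:levy}, infinitely many $E_i$ occur almost surely. On $\Omega_R$ this means that $h(t_i,Z(t_i))\ge c$ infinitely often, and \eqref{eq:levy} gives $x^*\notin N$.
\end{proof}

Neither test can be weakened, even for gradients of convex functions and additive noise.

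\begin{thm}\label{thm:nec}
Let $p\ge2$, let $s$ be a noise level satisfying \eqref{eq:v}, and take $\mu=\gamma\equiv1$ and $\sigma(t,x)=s(t)I$.
\begin{enumerate}[(i)]
\item If $(T_{p,1})$ fails, there is an operator $M$ on $\R$ with $S=(-\infty,0]$ and $\Prob(x^*=0)>0$ for every $X_0$.
\item If $(T_{p,2})$ fails, there is an operator $M$ on $\R^2$ with $S=[-\frac12,\frac12]\times\{0\}$ and $\Prob(x^*=(0,0))>0$ for every $X_0$.
\end{enumerate}
In both cases $M$ is the gradient of a convex function, is $\frac12$-Lipschitz continuous and has growth of order $p$.
\end{thm}

\begin{proof}
Suppose that $(T_{p,j})$ fails, and work in dimension $n=j$.

\emph{The operators.} Put $c_p:=p3^p$ and $\varepsilon:=2^{-p}/(8c_p)$. For $0<\eta<1/(12c_p)$, to be fixed below, define
\[
f(z):=\eta\max\{z,0\}^p\quad(j=1),\qquad
f(z_1,z_2):=\begin{cases}\dfrac{\eta|z_2|^p}{1-|z_1|},&|z_1|\le\frac12,\\[1ex]+\infty,&\text{otherwise}\end{cases}\quad(j=2).
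\]
Both functions are convex and lower semicontinuous. For the second, note that $(a,b)\mapsto a^2/b$ is convex, nondecreasing in $a\ge0$ and nonincreasing in $b>0$.

Let $M$ be the gradient of the Moreau envelope $\tilde f(z):=\min_y\{f(y)+\frac14\|z-y\|^2\}$. It is $\frac12$-Lipschitz continuous and has the stated zero set. Since $f\ge\eta\,d_S^p$,
\[
\langle M(z),z-P_S(z)\rangle\ge\tilde f(z)\ge\min\big\{\eta\,(d_S(z)/2)^p,\ d_S(z)^2/16\big\},
\]
so $M$ has growth of order $p$.

The drift in \eqref{eq:Z} is $B=M_1=(\partial f)_3$. It is $\frac13$-Lipschitz continuous and satisfies $B(z)\in\partial f(\bar z)$, where $\bar z:=z-3B(z)$. Each coordinate of $\bar z$ lies between $0$ and the corresponding coordinate of $z$. For $j=2$, $|z_1|<\frac12$ and $0<z_2\le1$, it follows that
\begin{align}\label{eq:Bbounds}
0\le B_2(z)\le2p\eta z_2^{p-1},\qquad\sgn(z_1)B_1(z)\ge\min\big\{|z_1|/3,\ \eta(z_2/2)^p\big\}.
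\end{align}
Indeed, $B_2(z)=p\eta\bar z_2^{\,p-1}/(1-|\bar z_1|)$ gives the first bound, and hence $\bar z_2\ge z_2/2$. If $\bar z_1=0$, then $B_1(z)=z_1/3$. Otherwise $\sgn(z_1)B_1(z)=\eta\bar z_2^{\,p}/(1-|\bar z_1|)^2$. For $j=1$, the first bound in \eqref{eq:Bbounds} holds for the only coordinate.

\emph{The remaining noise.} Define
\[
\varphi(t):=\big((p-2)c_p\eta t\big)^{-1/(p-2)}\quad(p>2),\qquad\varphi(t):=\exp(-c_p\eta t)\quad(p=2),
\]
so that $\dot\varphi=-c_p\eta\varphi^{p-1}$. The process $\zeta(t):=\int_t^{+\infty}s\,dW$ has the law of a Brownian motion evaluated at $v(t)$.

If $p>2$, the sum in \eqref{eq:dyadic} converges for some $K$. The reflection principle gives
\[
\Prob\Big(\sup_{t\ge t_i}\|\zeta(t)\|>2\sqrt K\,t_i^{-\kappa/2}\Big)\le8\exp(-K/\alpha_i).
\]
By the Borel--Cantelli lemma, almost surely $\|\zeta(t)\|\le K't^{-j/(p-2)}$ for all large $t$, with a deterministic $K'$. If $p=2$, then $v$ decays exponentially, and almost surely $\|\zeta(t)\|\le v(t)^{1/3}$ for all large $t$.

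In either case we can fix $\eta$ so small that almost surely $\|\zeta\|\le\varepsilon\varphi^j$ eventually. Then choose $T$ with $v(T)<v(0)$ and $\varphi(T)\le1/6$ such that
\[
\mathcal A:=\big\{\|\zeta(t)\|\le\varepsilon\varphi(t)^j\ \ \forall t\ge T\big\}
\]
has positive probability. This event is independent of $Z(T)$.

\emph{The law of $Z(T)$ has full support.} Choose $[T_0,T_1]\subseteq[0,T]$ of length at most $1$ with $v(T_0)>v(T_1)$, and consider \eqref{eq:Zu} for this interval and any starting point $z$. The noise is additive, so monotonicity gives $\|Z^u(t)-Z^{u'}(t)\|\le\|u-u'\|$ pathwise. Hence $u\mapsto Z^u(T_1)-u$ is $\frac13$-Lipschitz continuous, and $u\mapsto Z^u(T_1)$ is onto.

The flow from $T_1$ to $T$ is a homeomorphism. Thus, for any nonempty open set $O$, some rational $u$ has $\Prob(Z^u(T)\in O)>0$. Lemma \ref{lem:steer}(iv) and the Markov property give $\Prob(Z(T)\in O)>0$.

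\emph{Trapping.} Let $j=2$. With positive probability, $\mathcal A$ occurs together with
\[
|Z_1(T)|<\varepsilon\varphi(T)^2,\qquad3\varphi(T)<Z_2(T)<4\varphi(T).
\]
We argue on this event. The process $U:=Z+\zeta$ is continuously differentiable, with $\dot U=-B(Z)$. At time $T$ it satisfies
\begin{align}\label{eq:trap}
U_2>2\varphi,\qquad|U_1|<2\varepsilon\varphi^2.
\end{align}
Suppose there is a first time at which \eqref{eq:trap} fails. Up to that time, $Z_2\ge\varphi$ and $|Z_1|<\frac12$. Moreover, $U_2$ is nonincreasing, so $Z_2\le6\varphi(T)\le1$. Hence \eqref{eq:Bbounds} applies.

If $U_2=2\varphi$ at that time, then $Z_2\le3\varphi$, and
\[
\dot U_2\ge-2p\eta(3\varphi)^{p-1}>2\dot\varphi,
\]
which is impossible at a first contact. If $|U_1|=2\varepsilon\varphi^2$, then $Z_1$ has the sign of $U_1$ and $|Z_1|\ge\varepsilon\varphi^2$. By the choice of $\eta$ and $\varepsilon$,
\[
\frac d{dt}|U_1|\le-\min\big\{\varepsilon\varphi^2/3,\ 2^{-p}\eta\varphi^p\big\}<-4\varepsilon c_p\eta\varphi^p=\frac d{dt}\big(2\varepsilon\varphi^2\big),
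\]
which is impossible as well. So \eqref{eq:trap} holds for all $t\ge T$. Then $Z_1(t)\to0$ and $x^*=(0,0)$.

For $j=1$, the argument for the second coordinate shows that, with positive probability, $Z(t)>0$ for all $t\ge T$. Since $x^*\le0$, this forces $x^*=0$.
\end{proof}

\begin{rmk}
For $p>2$, the noise level $(1+t)^{-a}$, $a>\frac12$, passes $(T_{p,j})$ if and only if $a\le\frac12+\frac j{p-2}$. This gives the table in the introduction. The transition lies at an iterated logarithm: if $v(t)$ is of order $t^{-\kappa}(\log\log t)^{-b}$, the test is passed if and only if $b<1$.
\end{rmk}

\begin{rmk}
No noise level keeps the limit in $\ri S$ for all monotone and Lipschitz continuous operators. Since $\zeta(t)\to0$ almost surely, there is always a continuously differentiable $\varphi$ with $\dot\varphi<0$, $\varphi(t)\to0$ and $\Prob(|\zeta|\le\varphi\text{ on }\R_+)>0$. Take a differentiable convex $f$ which vanishes exactly on $(-\infty,0]$ and satisfies $f'(3\varphi)<-2\dot\varphi$. The trapping argument then gives an atom at $0$.
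\end{rmk}

For the two classes most common in applications, a single noise level does suffice.

\begin{cor}\label{cor:classes}
Let $s$ be a noise level satisfying \eqref{eq:v}. Call it \emph{sufficient} for a class of monotone and Lipschitz continuous operators with nonempty zero sets if the law of $x^*$ is equivalent to $\vol_S$ for every member and all data satisfying \eqref{eq:par} and \eqref{eq:noise}.
\begin{enumerate}[(i)]
\item It is sufficient for the piecewise affine operators if and only if $\limsup_{t\to+\infty}\exp(\varepsilon t)v(t)=+\infty$ for all $\varepsilon>0$.
\item It is sufficient for the semialgebraic operators if and only if $\limsup_{t\to+\infty}t^\varepsilon v(t)=+\infty$ for all $\varepsilon>0$.
\end{enumerate}
Both statements remain true if equivalence to $\vol_S$ is replaced by $x^*\in\ri S$ almost surely.
\end{cor}

\begin{proof}
(i) By Theorem \ref{A:eb}, piecewise affine operators have growth of order $2$, so Theorem \ref{thm:suff} applies. Conversely, for $p=2$ the operator of Theorem \ref{thm:nec}(i) is piecewise affine.

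(ii) The condition implies $(T_{p,1})$ for every $p$. By Theorem \ref{A:eb}, inequality \eqref{eq:growth} holds on each ball with some exponent. The proof of Theorem \ref{thm:suff} uses one ball at a time, so it applies even if the exponent depends on the ball.

Conversely, if $v(t)=O(t^{-\varepsilon})$, then $(T_{p,1})$ fails for every integer $p>2+2/\varepsilon$. For such $p$ the operator of Theorem \ref{thm:nec}(i) is semialgebraic.
\end{proof}

\begin{rmk}\label{rem:conic}
Let $\mathcal K$ be the nonnegative orthant or the cone of positive semidefinite matrices. Consider the primal-dual pair
\[
\min\{\langle c,x\rangle:Ax=b,\ x\in\mathcal K\},\qquad\max\{\langle b,y\rangle:c-A^*y\in\mathcal K\},
\]
and assume that both optimal values are attained and equal. The augmented Lagrangian of the dual problem,
\[
\Phi(y,x):=-\langle b,y\rangle+\tfrac12\|P_{\mathcal K}(x+A^*y-c)\|^2-\tfrac12\|x\|^2,
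\]
is convex in $y$ and concave in $x$. The associated monotone and Lipschitz continuous operator is
\[
M(y,x)=\big(AP_{\mathcal K}(x+A^*y-c)-b,\ x-P_{\mathcal K}(x+A^*y-c)\big).
\]
Its zero set is the product of the dual and primal optimal sets. At a point of $\ri S$, both $x$ and $c-A^*y$ have maximal support, respectively maximal rank, among optimal solutions. Indeed, such a point is a proper convex combination of any given solution and another one.

For linear programs $M$ is piecewise affine. By Corollary \ref{cor:classes} and the Goldman--Tucker theorem on the existence of a strictly complementary pair \cite{GT}, the limit is almost surely strictly complementary for every $s(t)=(1+t)^{-a}$ with $a>\frac12$.

For semidefinite programs $M$ is semialgebraic. The noise level $s(t)=1/(\sqrt{2+t}\,\log(2+t))$ yields almost surely a primal-dual solution of maximal rank. No strict feasibility is required.
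\end{rmk}

\section{Discrete time considerations}\label{sec:disc}

The part of the argument that concerns $\ri S$ does not use Lemma \ref{lem:steer}(iii), and so it extends to an explicit algorithm. Let $0<\gamma<1/L$ and $x^0\in\R^n$, and let $\xi_k,\xi'_k$ be independent standard Gaussian vectors. We consider the stochastic Extragradient method studied in \cite{BS}, with Gaussian errors:
\begin{align}\tag{Stochastic EG}\label{EG}
\begin{cases}
y^k:=x^k-\gamma\big(M(x^k)+s_k\xi_k\big),\\
x^{k+1}:=x^k-\gamma\big(M(y^k)+s_k\xi'_k\big)
\end{cases}\qquad\forall k\ge0.
\end{align}
The numbers $s_k\ge0$ satisfy $0<v_k:=\sum_{i\ge k}s_i^2<+\infty$ for all $k$.

\begin{thm}
Suppose that one of the following holds:
\begin{enumerate}[(i)]
\item $M$ is piecewise affine and $\limsup_{k\to+\infty}\exp(\varepsilon k)v_k=+\infty$ for all $\varepsilon>0$;
\item $M$ is semialgebraic and $\limsup_{k\to+\infty}k^\varepsilon v_k=+\infty$ for all $\varepsilon>0$.
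\end{enumerate}
Then the sequence generated by \eqref{EG} converges almost surely to a point of $\ri S$.
\end{thm}

\begin{proof}
Write $g^k:=M(x^k)+s_k\xi_k$, and let $\mathcal F_k$ be generated by the errors before step $k$. For $\bar x\in S$, the usual Extragradient identity reads
\[
\|x^k-\gamma M(y^k)-\bar x\|^2=\|x^k-\bar x\|^2-2\gamma\langle M(y^k),y^k-\bar x\rangle+\gamma^2\|M(y^k)-g^k\|^2-\gamma^2\|g^k\|^2.
\]
We have $\|M(y^k)-g^k\|\le\gamma L\|g^k\|+s_k\|\xi_k\|$ and $\gamma L<1$. Monotonicity and Young's inequality therefore provide $\alpha,C>0$ such that
\begin{align}\label{eq:EG}
\E\big(\|x^{k+1}-\bar x\|^2\,|\,\mathcal F_k\big)\le\|x^k-\bar x\|^2-\alpha\|M(x^k)\|^2+Cs_k^2\qquad\forall\bar x\in S.
\end{align}
By Theorem \ref{A:conv} and the argument of Lemma \ref{lem:steer}(i), $x^k$ converges almost surely to some $x^*\in S$. We may assume that $S$ is not a singleton. Fix $R$, and let $\tau$ be the first index with $\|x^k\|>R$. It suffices to argue on $\{\tau=+\infty\}$.

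Put $\psi_k:=\E(d_S(x^k)^2\one_{\{k<\tau\}})$. Take $\bar x=P_S(x^k)$ in \eqref{eq:EG}. Theorem \ref{A:eb} and Jensen's inequality give
\[
\psi_{k+1}\le\psi_k-\alpha\eta\,\psi_k^{p/2}+Cs_k^2,
\]
with $p=2$ in case (i). If $\psi_k/v_k\to+\infty$, then $\Psi_k:=\psi_k+Cv_k$ eventually satisfies $\Psi_{k+1}\le\Psi_k-\alpha\eta(\Psi_k/2)^{p/2}$. Then $v_k$ decays geometrically if $p=2$, and is $O(k^{-2/(p-2)})$ otherwise, contrary to the hypothesis. By Fatou's lemma,
\begin{align}\label{eq:EGliminf}
\liminf_{k\to+\infty}d_S(x^k)^2/v_k<+\infty\quad\text{a.s. on }\{\tau=+\infty\}.
\end{align}

Now condition on $x^k=z$ with $\|z\|\le R$, and set $\bar x:=P_S(z)$ and $r_*^2:=d_S(z)^2+Cv_k$. As in the case $j=1$ of Proposition \ref{prop:key}, for small $r_*$ there is $u$ with $\|u\|\le C'r_*$ such that $S$ contains the ball of its affine hull with center $\bar x+u$ and radius $2r_*$.

For all $i\ge k$, replace $\xi'_i$ by $\xi'_i-s_iu/(\gamma v_k)$. This adds $s_i^2u/v_k$ to the $i$-th step. By the Cameron--Martin theorem, the law of the shifted errors is equivalent to the original one, with a density of second moment $\exp(\|u\|^2/(\gamma^2v_k))$. In particular, the shifted iterates converge almost surely to some $\tilde x\in S$.

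Apply \eqref{eq:EG} at step $i$ with the reference point $\bar x+(1-v_i/v_k)u\in S$, and sum over $i$. This gives $\E\|\tilde x-\bar x-u\|^2\le r_*^2$, so $\tilde x\in\ri S$ with probability at least $3/4$. By the Cauchy--Schwarz inequality,
\[
\Prob(x^*\in\ri S\,|\,x^k=z)\ge\frac9{16}\exp\Big(-\frac{C'^2r_*^2}{\gamma^2v_k}\Big).
\]
By \eqref{eq:EGliminf}, $\Prob(x^*\in\ri S\,|\,\mathcal F_k)$ does not tend to zero on $\{\tau=+\infty\}$. Theorem \ref{A:levy} concludes the proof.
\end{proof}

Applied to the operator of Remark \ref{rem:conic}, the method converges almost surely to a strictly complementary solution of a linear program if $s_k=1/(k+1)$. For a semidefinite program, $s_k=1/(\sqrt{k+2}\,\log(k+2))$ gives a solution of maximal rank.

\appendix
\section{Appendix}

We state here the known results used above. The first three are probabilistic.

\begin{thm}[{\cite[Theorem 1.3.9]{Mao}, \cite{RS}}]\label{A:conv}
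Let $Y=Y(0)+A-U+N\ge0$, where $A,U$ are continuous adapted nondecreasing processes and $N$ is a continuous local martingale, all three starting at zero. If $A(\infty)<+\infty$ a.s., then a.s. $Y$ has a finite limit and $U(\infty)<+\infty$.

Likewise, let $Y_k,U_k\ge0$ be adapted, with $\E(Y_{k+1}|\mathcal F_k)\le Y_k-U_k+a_k$ for a summable sequence $a_k\ge0$. Then a.s. $Y_k$ has a finite limit and $\sum_kU_k<+\infty$.
\end{thm}

\begin{thm}[L\'evy, see \cite{RY,Wi}]\label{A:levy}
Let $E$ belong to the $\sigma$-algebra generated by a filtration $\{\mathcal F_t\}$. Then $\Prob(E|\mathcal F_t)\to\one_E$ a.s. as $t\to+\infty$ through any fixed countable set. If $\{\mathcal G_i\}$ is a filtration, $E_i\in\mathcal G_i$ and $\sum_i\Prob(E_i|\mathcal G_{i-1})=+\infty$ a.s., then a.s. infinitely many $E_i$ occur.
\end{thm}

\begin{thm}[Kolmogorov, {\cite[Theorem I.2.1]{RY}}]\label{A:kol}
Let $F$ be a random field on the closed unit ball of $\R^k$ with $\E\|F(\xi)-F(\xi')\|^{2k}\le C_0\|\xi-\xi'\|^{2k}$. Then $F$ has a continuous modification whose $\frac14$-H\"older constant has an expectation bounded in terms of $k$ and $C_0$.
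\end{thm}

The area formula is needed for Sobolev maps.

\begin{thm}[\cite{MM}]\label{A:area}
Let $O\subseteq\R^k$ be open and bounded, $q>k$, and $F\in W^{1,q}(O;\R^k)$ continuous. Then $|F(E)|\le\int_E|\det DF|$ for every measurable $E\subseteq O$.
\end{thm}

The last statement combines the error bounds of Robinson and \L ojasiewicz. Piecewise affine means affine on each of finitely many polyhedra covering $\R^n$.

\begin{thm}[{\cite{Ro}, \cite[Corollary 2.6.7]{BCR}}]\label{A:eb}
Let $M:\R^n\to\R^n$ be continuous and semialgebraic, with nonempty zero set $S$. For every $R>0$ there are $\eta>0$ and $p\ge2$ such that $\|M(x)\|^2\ge\eta\,d_S(x)^p$ whenever $\|x\|\le R$. If $M$ is piecewise affine, one can take $p=2$.
\end{thm}

\begin{thebibliography}{99}
\bibitem{AS} H. Attouch, B. F. Svaiter, A continuous dynamical Newton-like approach to solving monotone inclusions, SIAM J. Control Optim. 49 (2011), 574--598.
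\bibitem{BC} H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.
\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.
\bibitem{BS} R. I. Bo\c{t}, C. Schindler, On a stochastic differential equation with correction term governed by a monotone and Lipschitz continuous operator, arXiv:2404.17986.
\bibitem{BH} N. Bouleau, F. Hirsch, Dirichlet Forms and Analysis on Wiener Space, de Gruyter, 1991.
\bibitem{Da} N. Darapaneni, Zero temperature versus long time for diffusions driven by metric projections onto convex sets, arXiv:2610.35145.
\bibitem{Er} P. Erd\H{o}s, On the law of the iterated logarithm, Ann. of Math. 43 (1942), 419--436.
\bibitem{GPS} J. G. Garrido, P. P\'erez-Aros, M. Staudigl, Stochastic differential inclusions driven by maximal monotone operators with empty interiors, arXiv:2602.23145.
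\bibitem{GS} D. Goldfarb, K. Scheinberg, Interior point trajectories in semidefinite programming, SIAM J. Optim. 8 (1998), 871--886.
\bibitem{GT} A. J. Goldman, A. W. Tucker, Theory of linear programming, in: Linear Inequalities and Related Systems, Princeton University Press, 1956, 53--97.
\bibitem{GY} O. G\"uler, Y. Ye, Convergence behavior of interior-point algorithms, Math. Program. 60 (1993), 215--228.
\bibitem{Hw} C.-R. Hwang, Laplace's method revisited: weak convergence of probability measures, Ann. Probab. 8 (1980), 1177--1182.
\bibitem{Ka} G. S. Katzenberger, Solutions of a stochastic differential equation forced onto a manifold by a large drift, Ann. Probab. 19 (1991), 1587--1628.
\bibitem{LPT} D. Lamberton, G. Pag\`es, P. Tarr\`es, When can the two-armed bandit algorithm be trusted?, Ann. Appl. Probab. 14 (2004), 1424--1454.
\bibitem{La} M. Larsson, Langevin dynamics along the zero set of real-analytic potentials, arXiv:2608.09840.
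\bibitem{Mao} X. Mao, Stochastic Differential Equations and Applications, 2nd ed., Horwood, 2007.
\bibitem{MM} M. Marcus, V. J. Mizel, Transformations by functions in Sobolev spaces and lower semicontinuity for parametric variational problems, Bull. Amer. Math. Soc. 79 (1973), 790--795.
\bibitem{MFA} R. Maulen-Soto, J. Fadili, H. Attouch, An SDE perspective on stochastic convex optimization, arXiv:2207.02750.
\bibitem{MFAT} R. Maulen-Soto, J. Fadili, H. Attouch, Tikhonov regularization for stochastic non-smooth convex optimization in Hilbert spaces, arXiv:2403.06708.
\bibitem{Pe1} R. Pemantle, A time-dependent version of P\'olya's urn, J. Theoret. Probab. 3 (1990), 627--637.
\bibitem{Pe2} R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, Ann. Probab. 18 (1990), 698--712.
\bibitem{Pe3} R. Pemantle, When are touchpoints limits for generalized P\'olya urns?, Proc. Amer. Math. Soc. 113 (1991), 235--243.
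\bibitem{RY} D. Revuz, M. Yor, Continuous Martingales and Brownian Motion, 3rd ed., Springer, 1999.
\bibitem{RS} H. Robbins, D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in: Optimizing Methods in Statistics, Academic Press, 1971, 233--257.
\bibitem{Ro} S. M. Robinson, Some continuity properties of polyhedral multifunctions, Math. Program. Study 14 (1981), 206--214.
\bibitem{Wi} D. Williams, Probability with Martingales, Cambridge University Press, 1991.
\end{thebibliography}

\end{document}
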